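# Beyond divide-and-conquer: The multi-pair bidirectional relay network with fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ pairs of users who exchange messages through a full-duplex relay. The channel gains are i.i.d. over time and known to all nodes. For fixed gains in the linear shift deterministic model, it is optimal to give each signal level to a single pair. We show that this fails under fading. In the deterministic model, dividing the levels achieves a fraction $(M+1)/(2M)$ of the capacity region under every fading law, and this fraction is best possible. We then determine the capacity region exactly, for every $M$ and with adaptive encoders allowed, under the following condition: on each hop, the two users of each pair either keep a fixed order of strength or can be interchanged without changing the law of the gains. The region is achieved by letting $k$ pairs share $k+1$ levels from different fading states, and it can be strictly smaller than the cut-set region. Under the same condition, it approximates the capacity region of the real Gaussian network with bounded gains to within $2M(19+2\log M)$ bits, summed over all users.

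## I. Introduction

When two users exchange messages through a relay, the relay needs only the sum of the messages, since each user can subtract its own. For one pair and Gaussian channels, lattice codes turn this idea into a scheme within 1/2 bit of capacity [3].

Several pairs must also share the relay. Sezgin, Avestimehr, Khajehnejad and Hassibi [1] studied this problem in the linear shift deterministic model of [2]. They showed that the cut-set bound is achieved by a *divide-and-conquer* strategy, which gives every signal level to a single pair. From it they obtained the two-pair Gaussian capacity region to within 3 bits per user. Yuan et al. [4] later obtained a gap of 1/2 bit for two pairs, and Gündüz et al. [5] treated symmetric networks with many pairs. These results concern fixed gains. Work on frequency-selective channels includes bounds for one pair [6] and algorithms that assign subcarriers to users [7].

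### A. System under investigation

With fixed gains, one user of each pair reaches every level that its partner reaches. Under fading the partners can trade places, and a level given to a pair may be useful in only one direction. We ask whether the pairs should still be kept apart, and what should be done otherwise.

Coding across channel states is known to help in interference networks [8], [9]. Coding across subchannels is known to help in multi-way relaying [10]. The closest work concerns multi-antenna relays, where the signals of several pairs can be aligned jointly [11], [12]. Our basic coding block is an instance of the generalized signal alignment of Liu and Tao, and the ratio $2M/(M+1)$ appears in their bound on the degrees of freedom per relay antenna [12, Theorem 2]. Those bounds concern total or symmetric degrees of freedom for generic channel matrices. Fading produces highly non-generic signal spaces, and we seek the entire capacity region.

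### B. Main contributions

We call a hop *regular* if, in each pair, the partners have a fixed order of strength or are statistically interchangeable. We prove three results.

1. We find the capacity region of the deterministic network with regular hops (Theorem 1). This includes the fixed gains of [1], and independent fading with identically distributed partners.
2. For every fading law, the deterministic capacity region exceeds the divide-and-conquer region by a factor of at most $2M/(M+1)$, and this factor is attained (Theorem 2).
3. For regular hops, the region of Theorem 1 approximates the Gaussian capacity region to within a gap that depends only on $M$ (Theorem 3).

The main step is a new outer bound, valid for every fading law and for nonlinear, adaptive codes. It assigns a price to each signal level according to the users connected to it.

Section II treats the deterministic network. Section III prepares the passage to the Gaussian network, which is treated in Section IV. Section V concludes, and the appendices contain the converse proofs.

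## II. Multi-pair bidirectional deterministic relay network with fading

### A. System model

The pairs are $\{A_i,B_i\}$, $i=1,\dots,M$, and $\bar u$ denotes the partner of user $u$. User $u$ sends an independent uniform message $W_u$ of rate $R_u$ to $\bar u$. We write $\bar R_u=R_{\bar u}$ for the rate that $u$ receives.

There are no direct links, and all nodes are full-duplex. Every node may use its past received signals. The capacity region is the closure of the set of rate tuples achievable with vanishing error probability. Logarithms are to base 2.

In each slot, gains $n_{uR},n_{Ru}\in\{0,\dots,q\}$ are drawn and revealed to all nodes before they transmit. The gain vectors are i.i.d. over slots and independent of the messages. For $j\ge1$:

- Uplink level $j$ is connected to the users with $n_{uR}\ge j$. The relay receives the modulo-two sum of their bits.
- Downlink level $j$ carries one bit from the relay to all users with $n_{Ru}\ge j$.

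The *type* of a level is the set $S$ of users connected to it. Empty types are ignored. The *profile* $\mu(S)$ of a hop is the expected number of levels of type $S$ per slot. The two profiles are denoted by $\mu_{\rm up}$ and $\mu_{\rm dn}$.

**Definition 1.** On a given hop, a pair is *ordered* if the gain of one fixed member is almost surely at least that of the other. Otherwise it is *crossing*. The hop is *regular* if, for each crossing pair, interchanging the two gains of that pair preserves the law of the hop's gain vector.

We write $P(S)$ for the set of crossing pairs with exactly one member in $S$. The type obtained from $S$ by interchanging $A_i$ and $B_i$ is $S^i$.

### B. Cut-set upper bound and a motivating example

For every set $U$ containing at most one user of each pair, the cut-set bound gives
$$
\sum_{u\in U}R_u\le\min\Big\{\mathbb E\max_{u\in U}n_{uR},\ \mathbb E\max_{u\in U}n_{R\bar u}\Big\}.
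$$

Take two pairs, with the same gains on both hops. In each slot, independent fair coins choose one user of each pair to have gain 1. The other users have gain 0. The cut-set bound permits sum rate $3/2$. Partners never share a level, so dividing the levels gives sum rate 1.

Now combine three uplink slots and three downlink slots as follows, where $a_i,b_i$ are message bits and $s_i=a_i\oplus b_i$.

| Type | Relay receives | Relay later sends |
|---|---|---|
| $\{A_1,A_2\}$ | $a_1\oplus a_2$ | $s_1\oplus s_2$ |
| $\{B_1,A_2\}$ | $b_1\oplus a_2$ | $s_1$ |
| $\{A_1,B_2\}$ | $a_1\oplus b_2$ | $s_2$ |

The relay obtains $s_1$ and $s_2$ by adding its first observation to the other two. In the downlink, both users of pair $i$ recover $s_i$. Using each of the four types equally often in the first row gives sum rate $4/3$. Theorem 1 will show that this is optimal. Thus neither divide-and-conquer nor the cut-set bound gives the capacity.

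### C. Capacity region

The strategy groups the levels of a hop into two kinds of blocks. We describe them over an arbitrary finite abelian group, for later use.

A *single block* is one level assigned to one pair. It *serves* those members of the pair that are connected to the level.

A *star block* is specified by a type $S$, its center, and a nonempty set $Q\subseteq P(S)$. It consists of a level $0$ of type $S$ and a level $i$ of type $S^i$ for each $i\in Q$. It serves both users of every pair in $Q$. To see how, let $u_i$ be the member of pair $i$ in $S$.

- In the uplink, each served user repeats one symbol on all its levels in the block, and the other users are silent. The output of level $0$ minus that of level $i$ is the difference of the two symbols of pair $i$.
- In the downlink, the relay sends $s_i$ on level $i$ and $\sum_{i\in Q}s_i$ on level $0$. User $\bar u_i$ hears $s_i$. User $u_i$ hears all the other levels and obtains $s_i$ by subtraction.

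Let $\mathcal A(\mu)$ be the set of $r\ge0$ for which some nonnegative combination of blocks uses at most $\mu(S)$ levels of each type $S$ and serves each user $u$ at least $r_u$ times. Let $\mathcal D(\mu)$ be defined in the same way with single blocks only.

For nonnegative weights $w=(w_u)$, put
$$
\sigma_i=w_{A_i}+w_{B_i},\qquad \hat w_i=\max\{w_{A_i},w_{B_i}\},\qquad \sigma^*=\max_i\sigma_i,
$$
$$
\varphi_w(S)=\max_i\sum_{u\in S\cap\{A_i,B_i\}}w_u .
$$
The maximum of $w\cdot r$ over $\mathcal D(\mu)$ is $\sum_S\mu(S)\varphi_w(S)$. Next, let $\tau_w(S)$ be the solution $\tau\ge0$ of
$$
\tau=\sum_{i\in P(S)}\big(\sigma_i-\max\{\tau,\hat w_i\}\big)^+. \tag{1}
$$
It exists and is unique because the right side is nonnegative, continuous and nonincreasing. Set $\theta_w=\max\{\varphi_w,\tau_w\}$, which is at most $\sigma^*$, and define
$$
\mathcal C(\mu)=\Big\{r\ge0:\ w\cdot r\le\sum_S\mu(S)\theta_w(S)\ \text{ for all }w\ge0\Big\}.
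$$
Finally, let
$$
\mathcal C=\{R:\ R\in\mathcal C(\mu_{\rm up}),\ \bar R\in\mathcal C(\mu_{\rm dn})\},
$$
and define $\mathcal A$ and $\mathcal D$ likewise. We call $\mathcal D$ the divide-and-conquer region.

**Theorem 1.** If both hops are regular, the capacity region of the deterministic network is $\mathcal C=\mathcal A$. It is achieved by single and star blocks, without adaptation by the users.

**Theorem 2.** Consider the deterministic network with any fading law. Let $1\le K\le M$, and suppose that $|P(S)|\le K$ for every type that occurs on either hop. Then the capacity region contains $\mathcal D$ and is contained in $\frac{2K}{K+1}\mathcal D$. The factor is best possible for every $K$ and $M$.

In particular, divide-and-conquer remains optimal if at most one pair is crossing on each hop. The proofs use three lemmas.

**Lemma 1.** For every fading law, $\mathcal A$ is contained in the capacity region.

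*Proof.* In a long frame of $N$ slots there are, with high probability, at least $N(\mu(S)-\epsilon)$ levels of each type $S$. The successive occurrences of each type can therefore be assigned to blocks in advance. The relay forwards the data of each frame in the next frame.

Consider a pair with $R_{A_i}\ge R_{B_i}$. Joint service of two partners can be used as service of either one, so we may assume that the joint rate on each hop is at most $R_{B_i}$.

In the uplink, the relay obtains differences from joint service and individual symbols from separate service. By forming further differences itself, it obtains a string of rate $R_{B_i}$ that combines $W_{B_i}$ with an equally long part of $W_{A_i}$. It also has the rest of $W_{A_i}$.

In the downlink, it sends part of the string by joint service and the remainder separately to both users. It sends the rest of $W_{A_i}$ to $B_i$. This requires service at rate $R_{B_i}$ for $A_i$ and at rate $R_{A_i}$ for $B_i$, and both users can decode. ∎

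**Lemma 2.** Let $\nu\ge0$ be a function on types with $\nu(S^i)=\nu(S)$ for every crossing pair $i$. For every $w\ge0$, some $r\in\mathcal A(\nu)$ satisfies $w\cdot r=\sum_S\nu(S)\theta_w(S)$.

*Proof.* Call $\theta_w(S)$ the price of a level of type $S$. We put all levels into blocks so that the weight served by each block equals its total price.

Consider one orbit of types under interchanges of crossing pairs. On it, $P(S)$, $\tau_w(S)$ and $\nu(S)$ have constant values $P$, $\tau$ and $\nu$. Call $S$ *deficient* if $\varphi_w(S)<\tau$. A level of any other type earns its price in a single block, so it suffices to use up the deficient types. Suppose that there are some, and put
$$
Q=\{i\in P:\sigma_i>\tau\},\qquad Q_0=\{i\in Q:\hat w_i<\tau\}.
$$
Since $\tau>0$, the set $Q$ is nonempty.

Let $S$ be deficient. For $i\in Q_0$, the type $S^i$ is also deficient and has price $\tau$. For $i\in Q\setminus Q_0$, the heavier user of pair $i$ is absent from $S$, so $S^i$ has price $\hat w_i$. By (1), the star block $(S,Q)$ has total price
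$$
\tau+\sum_{i\in Q}\max\{\tau,\hat w_i\}=\sum_{i\in Q}\sigma_i,
$$
which is the weight it serves.

Use this block with frequency $\nu/(1+|Q_0|)$ for each deficient $S$. Every deficient type occurs in exactly $1+|Q_0|$ of these blocks and is used up. If a non-deficient type occurs as $S^i$, then $i$ is the only pair with weight at least $\tau$ in it. The type therefore determines both $i$ and $S$, occurs in only one block, and is not overused. ∎

For the converse, we allow more general prices.

**Definition 2.** A function $\theta\ge\varphi_w$ on the types of a hop is *admissible* for $w$ if each pair $i$ has a member $a_i$ and a number $\lambda_i\in[\hat w_i,\sigma_i]$ such that every occurring type $S$ satisfies
$$
\theta(S)\ge\lambda_i\ \text{ whenever }a_i\in S,\qquad
\sum_{i\text{ meets }S}c_i(\theta(S))\le\theta(S). \tag{2}
$$
Here $c_i(\pi)=(\sigma_i-\max\{\pi,\lambda_i\})^+$.

**Lemma 3.** For every fading law, every achievable $R$ and every $\theta$ admissible for $w$ on the uplink,
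$$
w\cdot R\le\sum_S\mu_{\rm up}(S)\theta(S).
$$
The same statement holds for $\bar R$ on the downlink.

*Proof.* See Appendices A and B. ∎

We also use a standard fact. Let $\mathcal X$ be a compact convex subset of the nonnegative orthant that is closed under lowering coordinates, and let $r\ge0$. If
$$
w\cdot r\le\max_{x\in\mathcal X}w\cdot x+\gamma\|w\|_\infty\quad\text{for all }w\ge0, \tag{3}
$$
then $r$ can be brought into $\mathcal X$ by lowering its coordinates by at most $\gamma$ in total. Indeed, the minimax theorem with $0\le w_u\le1$ gives $\min_{x\in\mathcal X}\|(r-x)^+\|_1\le\gamma$.

*Proof of Theorem 1.* Lemma 2 and (3) with $\gamma=0$ give $\mathcal C\subseteq\mathcal A$. By Lemmas 1 and 3, it remains to check that $\theta_w$ is admissible.

For an ordered pair, let $a_i$ be the weaker user and let $\lambda_i=\sigma_i$. A type containing $a_i$ contains both partners, so its price is at least $\sigma_i$. For a crossing pair, let $a_i$ be the user of larger weight and let $\lambda_i=\hat w_i$. The first condition in (2) then holds.

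Ordered pairs and pairs contained in $S$ contribute nothing to the sum in (2). By (1) and $\theta_w\ge\tau_w$, the remaining terms add up to at most $\tau_w(S)\le\theta_w(S)$. ∎

This check did not use regularity, so $\mathcal C$ is an outer bound for every fading law.

*Proof of Theorem 2.* Lemma 1 shows that $\mathcal D$ is achievable. Put $\beta=2K/(K+1)$ and $\theta=\beta\varphi_w$. Choose the $a_i$ as before, keep $\lambda_i=\sigma_i$ for ordered pairs, and take $\lambda_i=\min\{\beta\hat w_i,\sigma_i\}$ for crossing pairs. The first condition in (2) holds. For $i\in P(S)$,
$$
c_i(\theta(S))\le(\sigma_i-\beta\hat w_i)^+\le(2-\beta)\min\{w_{A_i},w_{B_i}\}\le(2-\beta)\varphi_w(S).
$$
The other terms vanish and $K(2-\beta)=\beta$, so $\theta$ is admissible. Lemma 3 and (3) give $R/\beta\in\mathcal D$.

For sharpness, use the example of Section II-B with $K$ pairs, and give all other users gain zero. Single blocks have sum rate at most 1. Star blocks on all $K$ pairs, with uniformly distributed centers, have sum rate $2K/(K+1)$. ∎

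**Corollary 1.** Suppose that on each hop the $2M$ gains are i.i.d., with the same law on both hops, and let $p_j=\Pr(n\ge j)$. The sum capacity is
$$
2\sum_{j=1}^q\left[1-\sum_{k=0}^M\binom Mk\frac{\big(2p_j(1-p_j)\big)^k(1-p_j)^{2(M-k)}}{k+1}\right].
$$

*Proof.* Take all weights equal to 1. A type containing a whole pair has price 2. Any other type with $k$ users has price $2k/(k+1)$. The displayed expression is thus $\sum_S\mu(S)\theta_w(S)$, which is an upper bound. Lemma 2 gives a point $r\in\mathcal A(\mu)$ attaining it, and by symmetry $(r+\bar r)/2\in\mathcal A$. ∎

For example, let each gain be 1 with probability $M^{-3/4}$ and 0 otherwise. As $M\to\infty$, a typical slot connects many users but no whole pair. The sum capacity tends to 2, while the divide-and-conquer sum rate tends to 1.

### D. Remark

Our blocks are linear over $\mathbb F_2$. Without regularity, no such scheme need be optimal. Take three pairs with all uplink gains equal to 1. Let the downlink have one level per slot, with type uniform on
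$$
\{A_1,A_2,A_3\},\quad\{A_1,B_2,B_3\},\quad\{B_1,A_2,B_3\},\quad\{B_1,B_2,A_3\}.
$$

**Proposition 1.** This network has sum capacity $3/2$. If the relay's transmitted bits are $\mathbb F_2$-linear in the message bits for each gain sequence, the sum rate is at most $4/3$.

*Proof.* The outer bound $\mathcal C$ with unit weights gives $3/2$. To attain it, use the four types to carry ternary symbols $x_0,\dots,x_3$, encoding long ternary strings in binary. Given $s_1,s_2,s_3\in\mathbb F_3$, solve
$$
x_2+x_3=s_1,\qquad x_1+x_3=s_2,\qquad x_1+x_2=s_3,\qquad x_0+x_1+x_2+x_3=0.
$$
The two symbols heard by $B_i$ add to $s_i$, and those heard by $A_i$ add to $-s_i$. Each pair is served jointly at rate $1/4$, which the uplink supports.

For a linear code of length $N$, the error probability given the gains is either zero under optimal decoding or at least $1/2$. Fix a gain sequence for which it is zero. Let $C$ be the space of parity checks on the transmitted bits, and let $d=\dim C$. Viewed as linear forms in the messages, these bits span a space of dimension $N-d$. Let $U_i$ be its subspace of forms involving only pair $i$. The $U_i$ are independent, so $\sum_i\dim U_i\le N-d$.

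Let $g_i$ be the dimension of the part of $U_i$ that both partners can compute from their received bits alone. Decoding requires $N(R_{A_i}+R_{B_i})\le\dim U_i+g_i$.

For $c\in C$, let $f_i(c)$ be the sum of those bits in the check $c$ that $B_i$ hears. Every form that both partners can compute is of this kind. Every bit is heard by an even number of the $B_i$, so $f_1+f_2+f_3=0$. Put $C_i=f_i^{-1}(U_i)$ and $C_0=C_1\cap C_2\cap C_3$. By independence, each $f_i$ vanishes on $C_0$. Since $\dim C_0\ge\sum_i\dim C_i-2d$,
$$
\sum_i g_i\le\sum_i(\dim C_i-\dim C_0)\le2d .
$$
Also $g_i\le\dim U_i$. Hence $N\sum_uR_u\le\min\{N+d,\,2(N-d)\}\le4N/3$. ∎

## III. Transition from the deterministic model to the Gaussian model

A loss on every signal level would give a gap that grows with the gains. We therefore group the levels. On one hop and in one slot, let $t_1<t_2<\cdots$ be the distinct positive gains, and put $t_0=0$. *Chunk* $c$ consists of the $m_c=t_c-t_{c-1}$ levels of type $S_c=\{u:n_u\ge t_c\}$. There are at most $2M$ chunks, and noise and carries will cost $O(\log 2M)$ bits in each.

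Gaussian signals add over the reals rather than modulo two. This is why the blocks, and the uplink converse in Appendix A, are formulated over arbitrary abelian groups. We will use prime fields for achievability and the integers for the converse.

The comparison through digit expansions follows the approach of [2], [13]. We use the estimate
$$
H(\lfloor\xi\rfloor)\le\tfrac12\log\!\Big(2\pi e\big[(\varrho+\tfrac12)^2+\tfrac1{12}\big]\Big)\quad\text{if }\mathbb E\xi^2\le\varrho^2. \tag{4}
$$
It follows from the Gaussian maximum-entropy bound after adding an independent uniform variable on $[0,1)$ to $\lfloor\xi\rfloor$. The right side is below 3 for $\varrho=1$ and below 4 for $\varrho=2$.

## IV. Multi-pair bidirectional Gaussian relay network with fading

Consider the real channels
$$
y_R=\sum_uh_{uR}x_u+z_R,\qquad y_u=h_{Ru}x_R+z_u,
$$
with independent standard Gaussian noises. Each node has unit power, averaged over time and fading. The gains are nonnegative, bounded, i.i.d. over slots and known as in Section II-A. The *associated deterministic network* has gains $n=\max\{0,\lfloor\log h\rfloor\}$. Its hops are regular whenever the gains $h$ satisfy Definition 1.

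**Theorem 3.** Suppose that the associated deterministic network has regular hops, and let $\Gamma=2M(19+2\log M)$. Every tuple in $\mathcal C$ can be brought into the Gaussian capacity region by lowering its rates by at most $\Gamma$ bits in total. Conversely, every tuple in the Gaussian capacity region can be brought into $\mathcal C$ in the same way.

We prove the first statement here and the second in Appendix C.

### A. Encoding at the nodes

For each length $m\ge1$, fix a prime in $(2^{m-1},2^m]$, which exists by Bertrand's postulate. Let $p_c$ be the prime for chunk $c$, and put $\Pi_c=p_1\cdots p_{c-1}$. User $u$ sends
$$
x_u=h_{uR}^{-1}\sum_{c:\,u\in S_c}\Pi_cX_{uc},\qquad X_{uc}\in\{0,\dots,p_c-1\}.
$$
A user with $n_{uR}=0$ is silent. Otherwise the sum is below $2^{n_{uR}}\le h_{uR}$, so the power constraint holds.

We code separately over the slots with each integer gain vector. On chunk $c$, all users in $S_c$ use the same linear code over $\mathbb F_{p_c}$. They add independent uniform dithers known to the relay.

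### B. Uplink: Decoding at the relay

The relay computes
$$
\lfloor y_R/\Pi_c\rfloor\equiv\sum_{u\in S_c}X_{uc}+\kappa_c\pmod{p_c},\qquad
\kappa_c=\lfloor(z_R+L_c)/\Pi_c\rfloor,
$$
where $L_c\in[0,2M\Pi_c)$ is the contribution of the lower chunks. Given $\lfloor z_R\rfloor$, the variable $\kappa_c$ has at most $2M+1$ values. By (4), $H(\kappa_c)<3+\log(2M+1)$.

Because of the dithers, $\kappa_c$ is i.i.d. over these slots and independent of the codewords. Linear codes over $\mathbb F_p$ achieve every rate below $\log p-H(\kappa)$ against i.i.d. additive noise $\kappa$, and a common linear code lets the receiver decode the sum of the messages at that rate [14]. Chunk $c$ therefore provides reliable addition over $\mathbb F_{p_c}$ at a rate of $(m_c-g)^+$ bits, where $g=4+\log(2M+1)$. The dithers can then be fixed.

### C. Downlink: Encoding at the relay and decoding at the nodes

The relay superposes Gaussian codewords, giving chunk $c$ the power $4^{-t_{c-1}}-4^{-t_c}$. A user in $S_c$ has gain at least $2^{t_c}$ and decodes chunks $1,\dots,c$ successively. Its signal-to-interference-plus-noise ratio on chunk $c$ is at least $(4^{m_c}-1)/2$. The chunk thus delivers $m_c-\frac12$ bits to all users in $S_c$.

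### D. The gap

For the uplink, let $\nu_m(S)$ be $(m-g)^+$ times the probability that a slot has a chunk of length $m$ and type $S$. By regularity, Lemma 2 applies to each $\nu_m$. Its blocks combine chunks of one length, and hence of one field. The uplink can therefore provide the service rates in $\mathcal X=\sum_m\mathcal A(\nu_m)$.

At most $2Mg$ levels per slot have been lost, each of price at most $2\|w\|_\infty$. Every $R\in\mathcal C$ thus satisfies (3) with $\gamma=4Mg$. The same argument for $\bar R$ on the downlink gives $\gamma=2M$.

Take the coordinatewise minimum of the two lowered rate tuples. It is achievable by the argument of Lemma 1, with the relay converting its strings to binary. The total reduction is at most $18M+4M\log(2M+1)\le\Gamma$. ∎

## V. Conclusion

Under fading, keeping the pairs apart can cost a factor of $2M/(M+1)$ in the deterministic model, and never more. For regular hops, star blocks recover the entire loss, and adaptation adds nothing. The Gaussian approximation is informative when the gains vary over many orders of magnitude, as with blockage or strong shadowing. We have not determined the capacity region for irregular laws, where Proposition 1 shows that binary linear codes are insufficient.

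## Appendix A: Proof of Lemma 3 for the uplink

Fix $w$ and admissible prices $\theta$. Write $b_i$ for the partner of $a_i$, and put $V_i=(W_{A_i},W_{B_i})$ and $W=(W_u)_u$.

**Lemma 4.** Let the $W_u$ be independent and finite-valued, and let $Y=(Y_1,\dots,Y_L)$ be a function of $W$. Suppose that each index $\ell$ is of one of two kinds.

- *Additive:* $Y_\ell=\sum_{u\in S_\ell}X_{u\ell}$ in an abelian group, where $X_{u\ell}$ is a function of $(W_u,Y^{\ell-1})$. Its price is $\theta_\ell=\theta(S_\ell)$.
- *Auxiliary:* $Y_\ell$ is arbitrary. Its price is $\theta_\ell=\sigma^*$.

Then, with $\epsilon_u=H(W_{\bar u}\mid W_u,Y)$,
$$
\sum_uw_uH(W_u)\le\sum_\ell\theta_\ell H(Y_\ell)+\sigma^*\sum_u\epsilon_u .
$$

*Proof.* For $0\le s<\sigma^*$ and $u$ in pair $i$, define side information $G_u(s)$ as follows. If $\sigma_i\le s$, it is $W_u$. Otherwise it consists of the inputs of $u$ at additive indices of price at most $s$. Let $G(s)=(G_u(s))_u$.

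*Step 1.* We first show, by a dependence balance argument in the spirit of [15], that
$$
\sum_{u:\,w_u>s}H(W_u)+\sum_{u:\,w_u\le s}H(W_u\mid G_u(s),Y)-H(W\mid G(s),Y)\le\sum_{\ell:\,\theta_\ell>s}H(Y_\ell). \tag{5}
$$
Let $\Phi_\ell$ be the left side when only inputs and outputs with index at most $\ell$ are kept. Write $G_u^\ell$ and $G^\ell$ for the truncated side information. Independence gives $\Phi_0=0$.

If $\theta_\ell>s$, only $Y_\ell$ is added to the conditioning. The individual entropies do not increase, and the joint entropy falls by at most $H(Y_\ell)$. Hence $\Phi_\ell-\Phi_{\ell-1}\le H(Y_\ell)$.

If $\theta_\ell\le s$, the index is additive, and every $u\in S_\ell$ has $w_u\le s$. The term of such a user falls by at least $H(X_{u\ell}\mid G_u^{\ell-1},Y^{\ell-1})$. Since the inputs determine $Y_\ell$, the joint entropy falls by
$$
H\big((X_{u\ell})_{u\in S_\ell}\mid G^{\ell-1},Y^{\ell-1}\big)\le\sum_{u\in S_\ell}H(X_{u\ell}\mid G_u^{\ell-1},Y^{\ell-1}).
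$$
Hence $\Phi_\ell\le\Phi_{\ell-1}$, and (5) follows.

Integrating (5) over $[0,\sigma^*)$ reduces the lemma to
$$
\int_0^{\sigma^*}\!H(W\mid G(s),Y)\,ds\le\sum_i\sum_{u\in\{a_i,b_i\}}\int_{w_u}^{\sigma_i}\!\big[H(W_u\mid G_u(s),Y)+\epsilon_u\big]\,ds. \tag{6}
$$

*Step 2.* Make a list of items. Each pair contributes the item $V_i$, of price $\sigma_i$. Each additive index contributes the tuple of its inputs, of price $\theta_\ell$. Given $Y$, reveal the items in order of nondecreasing price, with pairs first in ties.

Let $\pi_j$ be the price of item $j$. Let $\Delta_j\ge0$ and $\Delta_{ij}\ge0$ be the decreases it causes in the conditional entropies of $W$ and $V_i$. Note that $\Delta_{ij}=0$ if $\pi_j>\sigma_i$, and $\Delta_j=0$ if $\pi_j>\sigma^*$. Given $Y$, the items of price at most $s$ carry the same information as $G(s)$. The left side of (6) is therefore $\sum_j\pi_j\Delta_j$.

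For $u$ in pair $i$, the integrand on the right of (6) is at least
$$
H(V_i\mid G_u(s),Y)\ge H(V_i\mid G(s),Y)=\sum_{j:\,\pi_j>s}\Delta_{ij}.
$$
For $u=a_i$ and $s<\lambda_i$, the side information $G_u(s)$ is empty by (2). The integrand is then at least $H(V_i\mid Y)=\sum_j\Delta_{ij}$. Integration shows that the right side of (6) is at least $\sum_{i,j}\alpha_{ij}\Delta_{ij}$, where
$$
\alpha_{ij}=(\pi_j-w_{b_i})^++\max\{\pi_j,\lambda_i\}-w_{a_i}\ \ge\ \big(\pi_j-c_i(\pi_j)\big)^+ .
$$

*Step 3.* It suffices to prove $\pi_j\Delta_j\le\sum_i\alpha_{ij}\Delta_{ij}$ for each item. If the item is $V_i$, then $\Delta_j=\Delta_{ij}$ and $c_i(\pi_j)=0$, so the inequality holds.

Suppose that the item belongs to an additive index $\ell$. The inputs of pairs with $\sigma_i\le\theta_\ell$ are already known. Let $Q$ be the set of the other pairs that meet $S_\ell$. Each has exactly one member in $S_\ell$, because $\theta\ge\varphi_w$. If $Q$ is empty, then $\Delta_j=0$.

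Otherwise, let $\eta_i$ be the entropy of the input of pair $i\in Q$, given $Y$ and the earlier items. This input is a function of $(V_i,Y)$, so $\Delta_{ij}\ge\eta_i$. The sum $Y_\ell$ is known, so any one input is determined by the rest, and $\Delta_j\le\sum_Q\eta_i-\max_Q\eta_i$. By (2),
$$
\sum_i\alpha_{ij}\Delta_{ij}\ge\sum_{i\in Q}\big(\theta_\ell-c_i(\theta_\ell)\big)\eta_i\ge\theta_\ell\Big(\sum_{i\in Q}\eta_i-\max_{i\in Q}\eta_i\Big)\ge\theta_\ell\Delta_j .
$$
This proves (6). ∎

Now take a code of length $N$ and condition on the entire gain sequence. List the uplink levels in time order. Everything a user receives is a function of earlier uplink outputs, so Lemma 4 applies, with $H(Y_\ell)\le1$. On averaging over the gains, Fano's inequality makes each $\epsilon_u$ term $o(N)$. Dividing by $N$ gives the uplink bound of Lemma 3.

## Appendix B: Proof of Lemma 3 for the downlink

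**Lemma 5.** Let $V_1,\dots,V_M$ be independent, and let $X_1,\dots,X_L$ be bits jointly distributed with them. Give bit $\ell$ a type $S_\ell$ and an admissible price $\theta_\ell=\theta(S_\ell)$. Put $Z_u=(X_\ell:u\in S_\ell)$ and $I_u=I(V_i;Z_u)$, where $u$ belongs to pair $i$. Then
$$
\sum_uw_uI_u\le\sum_\ell\theta_\ell .
$$

*Proof.* Number the bits in order of nonincreasing price, and let $\delta_\ell=1-H(X_\ell\mid X^{\ell-1})\ge0$. Let $E_s$ be the initial segment of bits with price above $s$, and put $f_i(s)=I(V_i;E_s)$. Independence gives $\sum_if_i(s)\le H(E_s)$, and hence
$$
\sum_i\int_0^\infty f_i(s)\,ds\le\sum_\ell\theta_\ell(1-\delta_\ell). \tag{7}
$$

Fix a pair and drop its index. All bits of $Z_b$ have price at least $w_b$, and all bits of $Z_a$ have price at least $\lambda\ge w_b$. Therefore
$$
f(s)\ge I_b\ \text{ on }(\sigma-\lambda,w_b),\qquad f(s)\ge I_a\ \text{ on }(w_b,\lambda). \tag{8}
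$$

For $\lambda<s<\sigma$, let $Z_a'$ and $Z_b'$ consist of the bits of $Z_a$ and $Z_b$ outside $E_s$. They have no index in common, since a common bit has price at least $\sigma$. Moreover, $\sigma-s<w_b<s$, so $E_{\sigma-s}$ contains $E_s$, $Z_a$ and $Z_b$. It follows that
$$
\begin{aligned}
I_a+I_b&\le2f(s)+I(V;Z_a'\mid E_s)+I(V;Z_b'\mid E_s)\\
&\le2f(s)+I(V;Z_a',Z_b'\mid E_s)+I(Z_a';Z_b'\mid E_s)\\
&\le f(s)+f(\sigma-s)+I(Z_a';Z_b'\mid E_s).
\end{aligned} \tag{9}
$$
Let $T_s$ be the set of indices in $Z_a'$ or $Z_b'$. Since $E_s$ is an initial segment, the chain rule gives
$$
I(Z_a';Z_b'\mid E_s)\le|T_s|-H(Z_a',Z_b'\mid E_s)\le\sum_{\ell\in T_s}\delta_\ell .
$$
An index whose type meets the pair belongs to $T_s$ for a set of $s\in(\lambda,\sigma)$ of length $c(\theta_\ell)$.

Integrate (8) and (9) over their intervals and add. The coefficient of $I_a$ is $(\lambda-w_b)+(\sigma-\lambda)=w_a$, and that of $I_b$ is $w_b$. Thus
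$$
w_{a_i}I_{a_i}+w_{b_i}I_{b_i}\le\int_0^{\sigma_i}f_i(s)\,ds+\sum_{\ell:\,i\text{ meets }S_\ell}c_i(\theta_\ell)\delta_\ell .
$$
Summing over $i$ and applying (7) and (2) gives the bound $\sum_\ell\theta_\ell(1-\delta_\ell)+\sum_\ell\theta_\ell\delta_\ell=\sum_\ell\theta_\ell$. ∎

Let $\Omega$ be the gain sequence of a code of length $N$. Fano's inequality gives
$$
N\bar R_u\le I(W_{\bar u};Z_u\mid W_u,\Omega)+o(N)\le I(V_i;Z_u\mid\Omega)+o(N).
$$
Applying Lemma 5 for each value of $\Omega$ and averaging completes the proof of Lemma 3.

## Appendix C: Proof of the converse in Theorem 3

We first remove the noise by rejection sampling, a standard method of channel simulation (see, e.g., [16]). Consider a channel $\rho\mapsto\rho+z$ with $\rho\in[0,a]$. Let $\phi$ be the standard Gaussian density and put $\psi(y)=\max_{0\le\rho\le a}\phi(y-\rho)$. The integral of $\psi$ is $b=1+a/\sqrt{2\pi}$.

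Draw independent variables $\xi_k$ with density $\psi/b$, and independent $U_k$ uniform on $[0,1]$. Let $J$ be the first $k$ with $U_k\psi(\xi_k)\le\phi(\xi_k-\rho)$. Then $\xi_J$ has the law of $\rho+z$. The index $J$ is geometric with mean $b$, so $H(J)\le\log(eb)$.

We use a fresh sequence for each slot and receiver, which leaves the joint law of the messages and signals unchanged. Let $\Omega$ contain these sequences and all gains. It is independent of the messages, and given $\Omega$ every signal is a function of the messages.

*Uplink.* In each slot write
$$
h_{uR}x_u=2^{n_{uR}}e_u+\sum_{c:\,u\in S_c}2^{t_{c-1}}X_{uc}+\rho_u,
$$
where $e_u=\lfloor2^{-n_{uR}}h_{uR}x_u\rfloor$, the $X_{uc}$ are integers in $[0,2^{m_c})$, and $0\le\rho_u<1$. Simulate $\sum_u\rho_u+z_R$ with $a=2M$. Given $\Omega$, the output $y_R$ is determined by the integer sums $\sum_{u\in S_c}X_{uc}$, the $e_u$ and $J$.

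Apply Lemma 4 for each value of $\Omega$, with prices $\theta_w$. The sums are additive indices, and the $e_u$ and $J$ are auxiliary. Their entropies are bounded as follows.

- The sum for chunk $c$ has entropy at most $m_c+\log2M$.
- Since $h_{uR}<2^{n_{uR}+1}$, the power constraint, concavity of entropy and (4) bound the time average of $H(e_u\mid\Omega)$ by 4.
- $H(J\mid\Omega)\le\log(e(M+1))\le3M$.

Averaging and using Fano's inequality, we obtain
$$
w\cdot R\le\sum_S\mu_{\rm up}(S)\theta_w(S)+2\|w\|_\infty\big(11M+2M\log2M\big). \tag{10}
$$

*Downlink.* Write $x_R=\lfloor x_R\rfloor+\sum_{j\ge1}2^{-j}X_j$, and assign the bit $X_j$ to level $j$. At user $u$, the bits beyond level $n_{Ru}$ contribute a remainder in $[0,2]$. Simulate this remainder plus $z_u$ with $a=2$.

Given $\Omega$, the output $y_u$ is determined by the bits on the levels of $u$, by $\lfloor x_R\rfloor$ and by $J$. Each of the last two has average entropy below 3. Hence $N\bar R_u\le I(V_i;Z_u\mid\Omega)+6N+o(N)$, and Lemma 5 gives
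$$
w\cdot\bar R\le\sum_S\mu_{\rm dn}(S)\theta_w(S)+12M\|w\|_\infty . \tag{11}
$$

By Lemma 2, inequalities (10) and (11) imply (3) for $\mathcal A(\mu_{\rm up})$ and $\mathcal A(\mu_{\rm dn})$, respectively. The coordinatewise minimum of the two lowered rate tuples lies in $\mathcal A=\mathcal C$. The total reduction is at most $34M+4M\log2M=\Gamma$. ∎

## References

[1] A. Sezgin, A. S. Avestimehr, M. A. Khajehnejad and B. Hassibi, "Divide-and-conquer: Approaching the capacity of the two-pair bidirectional Gaussian relay network," arXiv:1001.4271.

[2] A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011.

[3] W. Nam, S.-Y. Chung and Y. H. Lee, "Capacity of the Gaussian two-way relay channel to within 1/2 bit," arXiv:0902.2438.

[4] X. Yuan, H. Xin, S.-C. Liew and Y. Li, "Capacity of the Gaussian two-pair two-way relay channel to within 1/2 bit," arXiv:1704.04641.

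[5] D. Gündüz, A. Yener, A. Goldsmith and H. V. Poor, "The multi-way relay channel," arXiv:1004.2434.

[6] F. He, Y. Sun, L. Xiao, X. Chen, C.-Y. Chi and S. Zhou, "Capacity region bounds and resource allocation for two-way OFDM relay channels," arXiv:1301.5061.

[7] H. Zhang, Y. Liu and M. Tao, "Resource allocation with subcarrier pairing in OFDMA two-way relay networks," arXiv:1201.0081.

[8] V. R. Cadambe and S. A. Jafar, "Parallel Gaussian interference channels are not always separable," *IEEE Trans. Inf. Theory*, 2009.

[9] B. Nazer, M. Gastpar, S. A. Jafar and S. Vishwanath, "Ergodic interference alignment," *IEEE Trans. Inf. Theory*, 2012.

[10] A. Chaaban and A. Sezgin, "On channel inseparability and the DoF region of MIMO multi-way relay channels," arXiv:1412.0914.

[11] C. Wang, "Beyond one-way communication: Degrees of freedom of multi-way relay MIMO interference networks," arXiv:1401.5582.

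[12] K. Liu and M. Tao, "Generalized signal alignment: On the achievable DoF for multi-user MIMO two-way relay channels," arXiv:1405.0718.

[13] G. Bresler and D. Tse, "The two-user Gaussian interference channel: A deterministic view," *European Trans. Telecommunications*, 2008.

[14] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[15] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.

[16] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, 2010.
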